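\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Mech}{\mathcal{A}}

\title{A Short Analysis of the $e$-Competitive Truthful Mechanism\\
for Random-Order Weighted Bipartite Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online weighted bipartite matching, $m$ known items are offered to $n$ bidders who arrive one at a time. Each bidder wants at most one item and has private nonnegative values. Reiffenh\"auser (SODA 2019) showed that if $n$ is known and the arrival order is uniformly random, a truthful mechanism achieves competitive ratio $e$. Her analysis follows the joint distribution of the arrived bidders and the unsold items through the whole run.

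We give a short, self-contained proof that examines only one step. After its first step beyond the sample, the mechanism is a new copy of itself, with one more sampled bidder and at most one item fewer. This yields a linear recurrence for the expected welfare, and a single induction finishes the argument. The guarantee is a $1/e$ fraction of the optimum for all $n$ and $m$, with no lower-order term. As in the original, randomly placed dummy bidders are used when $n<e\cdot m$.
\end{abstract}

\section{Introduction}

A seller owns a set of distinct items and meets a known number of bidders in uniformly random order. Each bidder states a nonnegative value for every item. Before meeting the next bidder, the seller must hand over at most one item and collect a payment. The seller's aim is a matching of large total value. Since the values are private, the payments have to make honest bidding a dominant strategy.

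With a single item this is the secretary problem, where no competitive ratio better than $e$ is possible. Kesselheim, Radke, T\"onnis and V\"ocking~\cite{KRTV13} reached the ratio $e$ for any number of items, without regard to incentives. Reiffenh\"auser~\cite{Rei19} reached it truthfully. Her mechanism observes a sample of the bidders and then treats each newcomer as the VCG auction on the arrived bidders and the \emph{unsold} items would.

This mechanism looks hard to analyze because every sale changes all later auctions. The original proof deals with this by an independency lemma, obtained by counting the arrival orders that lead to each state of the mechanism. From that lemma it derives the probability that an item is still unsold. It then bounds the optimum of a random subgraph, deduces the value of a step given the number of unsold items, and sums over these numbers and over the steps.

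We show that the distribution of the unsold items is not needed. We analyze only the first step after the sample, when the item set is not yet random, and leave the rest of the run to an induction hypothesis. The only facts about the random order that we use are that a given bidder is among the first $t$ with probability $t/n$, and that the $t$-th bidder is uniform among the first $t$ once the later arrivals are fixed.

\section{Related Work}

Online bipartite matching goes back to Karp, Vazirani and Vazirani~\cite{KVV90}, and the secretary problem to Lindley~\cite{Lin61} and Dynkin~\cite{Dyn63}; see also Gilbert and Mosteller~\cite{GM66}. The ratio $e$ is best possible for one item even if the algorithm sees numerical values and is judged by expected value~\cite{CDFS19}. For weighted matching in random order, Korula and P\'al~\cite{KP09} obtained the ratio $8$ before Kesselheim et al.~\cite{KRTV13} obtained $e$. The related matroid secretary conjecture~\cite{BIK07} was recently proved by Singla~\cite{Sin26}, and with the constant $e$ by Huang~\cite{Hua26}.

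Truthful secretary auctions for identical goods were studied by Hajiaghayi, Kleinberg and Parkes~\cite{HKP04} and by Kleinberg~\cite{Kle05}. For matching, Krysta and V\"ocking~\cite{KV12} gave a logarithmic ratio, which stood until~\cite{Rei19}. Reiffenh\"auser's mechanism has since served as a subroutine for bidders with interdependent values~\cite{FMMR25}. We are not aware of another published analysis of it. For XOS bidders in random order, Rubinstein and Singla~\cite{RS26} give a truthful $O(\log\log m)$-competitive mechanism.

Most of our ingredients come from this literature. The mechanism, its prices, the dummy bidders and the requirement that each local optimum cover all unsold items are Reiffenh\"auser's. So is the observation that an unsold item is sold in step $t$ with probability $1/t$, which she deduces from her independency lemma. Viewing the $t$-th bidder as a uniform member of the first $t$ is the basic device of~\cite{KRTV13}. Ezra, Feldman, Gravin and Tang~\cite{EFGT20} and B\'erczi et al.~\cite{BDLSV26} use this device in other secretary problems, in forward inductions that control what remains available. Backward recursion on the number of rejected candidates is classical for one item~\cite{Lin61,GM66}. Our contribution is to apply such a recursion to the welfare of the truthful mechanism, for all item sets at once.

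\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Problem Definition}
Let $I$ be a set of $n\ge1$ bidders and $J$ a set of $m\ge1$ items. Bidder $i$ has value $w(i,j)\ge0$ for item $j$. Missing edges are treated as edges of weight zero, so the graph is complete. The mechanism knows $J$ and $n$. The bidders arrive in a uniformly random order $i_1,\dots,i_n$, and we put $I_t=\{i_1,\dots,i_t\}$. Each bidder irrevocably receives at most one item on arrival. The \emph{welfare} is the weight of the resulting matching.

For $S\subseteq I$ and $U\subseteq J$, let $\OPT(S,U)$ be the maximum weight of a matching between $S$ and $U$. A mechanism is \emph{$e$-competitive} if its expected welfare is at least $\OPT(I,J)/e$ on every instance. We write $U-j$ for $U\setminus\{j\}$. The symbol $\bot$ means ``no item'', with $w(i,\bot)=0$ and $U-\bot=U$.

\paragraph{Strategic Setting}
On arrival, a bidder reports nonnegative values, which may be false. A bidder's utility is the true value of the item received minus the payment. A mechanism is \emph{truthful} if reporting the true values maximizes this utility for every arrival order, all reports of the others, and every outcome of the mechanism's random choices.

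\paragraph{Offline Optima}
Suppose $|S|\ge|U|$. As the graph is complete and the weights are nonnegative, some maximum-weight matching between $S$ and $U$ covers every item of $U$. We fix one and call it $M(S,U)$. The choice must not depend on the order in which the members of $S$ arrived. As in~\cite{Rei19}, we let bidders have distinct names for breaking ties: list $S$ by name and run a fixed deterministic algorithm for the assignment problem, such as the Hungarian method~\cite{Kuh55}.\footnote{Anonymous bidders can be named by giving the $t$-th arrival the name $\rho(t)$, for a uniformly random permutation $\rho$ of $\{1,\dots,n\}$. The resulting naming of $I$ is independent of the arrival order, so we may condition on it.}

\section{Our Results}

We give a new proof of the main theorem of~\cite{Rei19}.

\begin{theorem}\label{thm:main}
For online weighted bipartite matching with nonnegative weights, a known number of bidders and uniformly random arrival order, there is a truthful, polynomial-time mechanism with expected welfare at least $\OPT(I,J)/e$ on every instance. With named bidders, it is deterministic whenever $n\ge e\cdot m$.
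\end{theorem}

The calculation in~\cite{Rei19} ends with the factor $1/e-1/n$. We obtain $1/e$ for every $n$, by a standard and slightly sharper estimate of the same harmonic sum. The substance of the proof is one identity (Lemma~\ref{lem:restart}) and one induction (Lemma~\ref{lem:welfare}).

\section{The Mechanism}

Algorithm~\ref{alg:mech} is Reiffenh\"auser's mechanism with the VCG payments~\cite{Vic61,Cla71,Gro73}. For the induction, we make both the sample length and the initial item set parameters. The mechanism computes all optima from the reported values.

\begin{algorithm}[ht]
\caption{The mechanism $\Mech(k,U)$, for $U\subseteq J$ and $|U|\le k\le n$}\label{alg:mech}
\begin{itemize}
\item In steps $t=1,\dots,k$, record the report of $i_t$. Assign nothing and charge nothing.
\item In steps $t=k+1,\dots,n$, record the report of $i_t$ and do the following.
\begin{itemize}
\item Let $j$ be the item matched to $i_t$ in $M(I_t,U)$, or $j=\bot$ if there is none.
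\item Give $j$ to $i_t$ at the price $p_t(j)=\OPT(I_{t-1},U)-\OPT(I_{t-1},U-j)$.
\item Replace $U$ by $U-j$.
\end{itemize}
\end{itemize}
\end{algorithm}

\paragraph{Feasibility and Truthfulness}
The matching $M(I_t,U)$ is defined because $|U|\le k<t$. Each bidder is served once and sold items leave $U$, so the output is a matching. Each step solves at most three assignment problems.

Sampled bidders have utility zero whatever they report. Let $t>k$, and suppose $i_t$ reports values $b(\cdot)$, with $b(\bot)=0$. For $j\in U\cup\{\bot\}$, the heaviest matching between $I_t$ and $U$ that gives $j$ to $i_t$ has reported weight
\[
b(j)+\OPT(I_{t-1},U-j)=\OPT(I_{t-1},U)+\bigl(b(j)-p_t(j)\bigr).
\]
Since $M(I_t,U)$ has maximum weight, $i_t$ receives an option that maximizes $b(j)-p_t(j)$. Neither $U$ nor the prices depend on $b$. A true report therefore secures an option of maximum utility, and the mechanism is truthful. This utility is nonnegative because $p_t(\bot)=0$.

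\section{The Mechanism's Restart Property}

\subsection{Assumptions and Definitions}

From now on the instance is fixed and all reports are true. We run the mechanisms $\Mech(k,U)$, for all admissible $k$ and $U$, on the same random order.

\begin{definition}
For a fixed set $U\subseteq J$ and $|U|\le k\le n$, let $X_k(U)$ be the welfare of $\Mech(k,U)$, and let $W_k(U)=\E[X_k(U)]$.
\end{definition}

The mechanism uses its sample only as a set, and this set is the complement of the later arrivals. Hence \emph{$X_k(U)$ is determined by the sequence $i_{k+1},\dots,i_n$.}

\subsection{The Restart Lemma}

\begin{lemma}\label{lem:restart}
For every $U\subseteq J$ and every $t$ with $|U|<t\le n$,
\begin{equation}\label{eq:rec}
W_{t-1}(U)=\frac1t\,\E[\OPT(I_t,U)]+\frac1t\sum_{j\in U}W_t(U-j)+\frac{t-|U|}{t}\,W_t(U).
\end{equation}
\end{lemma}

\begin{proof}
In step $t$, the mechanism $\Mech(t-1,U)$ gives $i_t$ the option $j_t\in U\cup\{\bot\}$ prescribed by $M(I_t,U)$. From then on it acts exactly like $\Mech(t,U-j_t)$. Thus, for every arrival order,
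\[
X_{t-1}(U)=w(i_t,j_t)+X_t(U-j_t).
\]
Condition on $i_{t+1},\dots,i_n$. This fixes the set $I_t$, the matching $M(I_t,U)$, and the number $X_t(U')$ for every $U'\subseteq U$. It leaves $i_t$ uniform on $I_t$. Each item of $U$ is matched to exactly one of these $t$ bidders, and the other $t-|U|$ bidders get $\bot$. Averaging over $i_t$ gives
\[
\E[X_{t-1}(U)\mid i_{t+1},\dots,i_n]
=\frac1t\,\OPT(I_t,U)+\frac1t\sum_{j\in U}X_t(U-j)+\frac{t-|U|}{t}\,X_t(U).
\]
Taking expectations proves~\eqref{eq:rec}.
\end{proof}

\section{Proof of the Main Theorem}

\subsection{Expected Welfare}

Fix a maximum-weight matching $M^*$ between $I$ and $J$. Let $v_j$ be the weight of its edge at item $j$, or $0$ if there is none. Put $v(U)=\sum_{j\in U}v_j$, so that $v(J)=\OPT(I,J)$. For $1\le k\le n$, define
\[
c_k=\frac kn\sum_{\ell=k}^{n-1}\frac1\ell .
\]
Then $c_n=0$, and $c_{t-1}=\frac1n+\frac{t-1}{t}\,c_t$ for $2\le t\le n$.

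\begin{lemma}\label{lem:welfare}
For $1\le k\le n$ and every $U\subseteq J$ with $|U|\le k$, we have $W_k(U)\ge c_k\,v(U)$.
\end{lemma}

\begin{proof}
We use downward induction on $k$. The case $k=n$ holds because $c_n=0$. Assume the claim for some $k=t\ge2$, and let $|U|\le t-1$. The edges of $M^*$ between $I_t$ and $U$ form a matching, and each bidder lies in $I_t$ with probability $t/n$. Hence $\E[\OPT(I_t,U)]\ge\frac tn\,v(U)$. Inserting this bound and the induction hypothesis into~\eqref{eq:rec} gives
\begin{align*}
W_{t-1}(U)
&\ge\frac{v(U)}n+\frac{c_t}{t}\Bigl(\sum_{j\in U}\bigl(v(U)-v_j\bigr)+(t-|U|)\,v(U)\Bigr)\\
&=\Bigl(\frac1n+\frac{t-1}{t}\,c_t\Bigr)v(U)=c_{t-1}\,v(U).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Competitive Ratio}

Suppose first that $n\ge e\cdot m$. Then $k=\lfloor n/e\rfloor$ satisfies $1\le m\le k\le n$, and we run $\Mech(k,J)$. Since $\lfloor x\rfloor=k$ for $k\le x\le n/e$,
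\[
\sum_{\ell=k}^{n-1}\frac1\ell=\int_k^n\frac{dx}{\lfloor x\rfloor}
\ge\frac{n/e-k}{k}+\int_{n/e}^n\frac{dx}{x}=\frac{n}{ek}.
\]
Thus $c_k\ge1/e$, and Lemma~\ref{lem:welfare} gives $W_k(J)\ge\OPT(I,J)/e$.

If $n<e\cdot m$, we pad the instance as in~\cite{Rei19}. Let $N=\lceil e\cdot m\rceil$ and create $N-n$ dummy bidders, with new names and value zero for every item. Assign them distinct positions in $\{1,\dots,N\}$ uniformly at random, and let the real bidders fill the other positions as they arrive. Every order of the $N$ bidders comes from exactly one placement of the dummies and one order of $I$, so the combined order is uniform. Run the mechanism of the first case on these $N$ bidders, and withdraw any item given to a dummy. The dummies add nothing to the welfare or to the optimum, so the bound $\OPT(I,J)/e$ carries over. The mechanism is truthful for each fixed placement of the dummies. This proves Theorem~\ref{thm:main}.\qed

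\section{Discussion and Outlook}

The difficulty addressed in~\cite{Rei19} is that the unsold items might be correlated with the arrived bidders. In our proof this question concerns just one step, and it is settled by the coefficients in~\eqref{eq:rec}. The bidders in $I_t$ decide \emph{who} is matched to each item. But because $M(I_t,U)$ covers $U$, every item is sold with probability $1/t$ whoever they are. The same symmetry underlies the independency lemma. The recursion spares us from carrying it through the run.

\paragraph{Combinatorial Auctions}
If bidders may receive bundles, the way a local optimum partitions $U$ can depend on $I_t$. The item sets that remain after step $t$ then depend on $I_t$ as well, and the last step in the proof of Lemma~\ref{lem:restart} fails. Our argument therefore does not settle the extension to combinatorial auctions raised in~\cite{Rei19}.

\section{Conclusion}

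Reiffenh\"auser's mechanism restarts itself after every step that follows the sample. This reduces its analysis, for any number of items, to the recursion $c_{t-1}=\frac1n+\frac{t-1}{t}c_t$ of the classical secretary problem. No count of states and no availability probability is required.

\end{document}
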